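\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym,fullpage}

\def\eps{\varepsilon}
\def\Ctot{C_{tot}}
\def\Wmax{\overline{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}\ }
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf End-to-end Statistical Service Guarantees for Many Independent
Regulated Flows in Fluid FIFO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical end-to-end service guarantees usually rest on assumptions about the
interior of a network, such as a bound on the relevant time scale at each node.
This paper derives such guarantees from assumptions on the sources alone.
We consider fluid FIFO networks without propagation delays, of any topology
including cycles, with routes of at most $H$ links and average utilization at
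most $\rho<1$. Flows are independent and stationary, with arbitrary correlations
in time. Each is regulated to a fraction $1/N$ of the capacity of every link on
its route, with burst tolerance $\tau$. Let $\Gamma$ be the total capacity
divided by the smallest capacity. It is shown that if
$N\ge\kappa\log(2\Gamma/\eps)$, then at any given time, with probability at
least $1-\eps$, no link has a delay above
$(2\Gamma)^\kappa(\tau/N)\log(2\Gamma/\eps)$. Here $\kappa$ depends only on $H$
and $\rho$. Every flow then has an effective network service curve that does not
deteriorate with time. Examples show that the condition on $N$ has the optimal
order for a network-wide guarantee, and that a power of $\Gamma$ in the delay
bound cannot be avoided in general.
\end{abstract}

\section{Introduction}

The deterministic network calculus \cite{Cruz91} obtains delay bounds from the
regulators at the network entrance. Under FIFO scheduling in a general topology,
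it does so only at low utilization. Charny and Le Boudec \cite{CL00} bound delays
at utilizations below $1/(H-1)$, where $H$ is the length of the longest route,
and show that no topology-independent bound exists above this value. Andrews
\cite{Andrews04} shows that regulated flows can make a FIFO network unstable
although no link is overloaded. We refer to \cite{Bouillard19} for more recent
bounds on networks with cycles. The examples rely on sources that act in concert.
One would hope that a large number of independent sources behave much better.

The obstacle is that flows lose their independence once they share a queue.
Burchard, Liebeherr and Patek \cite{BLP02}, who introduced effective service
curves, found that their end-to-end guarantee deteriorates with time unless a
time scale bound is available at every node. They left open how to establish such
a bound at an arbitrary node. Later work uses other conditions on the nodes:
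dropping of late traffic \cite{LBL07}, error functions that are integrable or
decay like a power \cite{CBL06,LBC09}, sample path guarantees \cite{Jiang05}, or
independent service \cite{Fidler06}. The bounds of Chang \cite{Chang94} and of
Yaron and Sidi \cite{YS93} extend to networks with cycles, for exponentially
bounded traffic and under further conditions on the routing or the load.
Vojnovi\'c and Le Boudec \cite{VL02} begin, as we do, with independent regulated
sources, but use a deterministic delay bound to follow them into the network.
Wischik \cite{Wischik99} and Eun and Shroff \cite{ES04} show that upstream queues
can be neglected in a fixed feed-forward network as the number of sources tends
to infinity. The closest result for general FIFO networks is due to Bramson
\cite{Bramson96}. It establishes stability at every utilization below one when
fluid arrives at constant rates. It does not provide a delay bound that holds
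for all sources with a given regulator.

To our knowledge, it has not been known whether independence and stationarity of
regulated sources suffice for a time-independent statistical delay guarantee in a
general FIFO network at high utilization. The contribution of this paper is to
show that they do, at every average utilization below one, provided that each
flow is small compared with the links it uses. For a given bound on route length
and utilization, the required degree of multiplexing is only {\em logarithmic} in
the size of the network, measured by its total capacity, and in the inverse of
the violation probability. Up to a constant factor, a collection of isolated
links would require the same. We need no mixing condition on the sources, and no
condition on how routes overlap. The regulated rates may add up to more than the
link capacity. If the regulators limit the peak rate, the conclusion is that the
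entire network is empty with high probability.

As in \cite{BLP02}, traffic is a fluid, and packetization and propagation delays
are ignored. We take arrival functions to be continuous. The constants in our
bounds are very large, and the results should be read as statements about orders
of magnitude.

In Section~\ref{sec-prelim}, we describe the network and the sources.
Section~\ref{sec-main} states the main theorem. Its proof consists of a
deterministic argument, given in Section~\ref{sec-det}, and a probabilistic
estimate, given in Section~\ref{sec-prob}. In Section~\ref{sec-limits} we present
lower bounds, and in Section~\ref{sec-concl} we conclude.

\section{Network Calculus Preliminaries}
\label{sec-prelim}

\subsection{FIFO Networks and Effective Service Curves}

A network has $J$ links with capacities $C_1,\dots,C_J$. We measure its size by
\begin{equation}
\Gamma=\Ctot/\min_j C_j\ ,\qquad \Ctot=\sum_j C_j\ .
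\end{equation}
Thus $\Gamma\ge J$, with equality when all capacities agree. There are finitely
many flows. Flow $f$ traverses distinct links $j_1,\dots,j_{H_f}$, where
$H_f\le H$. We write $f\ni j$ if it uses link $j$. Let $A_f=A_f^0$ be its
cumulative arrivals to the network, $A_f^k$ its departures from link $j_k$, and
$D_f=A_f^{H_f}$. These functions are continuous and nondecreasing, and vanish for
$t\le0$. Let $A_j$ be the total arrivals to link $j$. We write $A(s,t)$ or $A(Q)$
for the increment of $A$ over an interval $Q=[s,t)$.

The delay at link $j$, and the departure time of an arrival at time $t$, are
\begin{equation}
\label{eq-W}
W_j(t)=\sup_{s\le t}\bigl\{A_j(s,t)/C_j-(t-s)\bigr\}\ ,\qquad
\varphi_j(t)=t+W_j(t)\ .
\end{equation}
We set $\Wmax=\max_j W_j$. FIFO scheduling means that
\begin{equation}
\label{eq-fifo}
A_f^k(\varphi_{j_k}(t))=A_f^{k-1}(t)\ .
\end{equation}
Our results apply to every solution of Eqs.~(\ref{eq-W})--(\ref{eq-fifo}), so
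uniqueness is not needed. We use the following standard consequences.
\begin{itemize}
\item[(F1)] The map $\varphi_j$ is continuous and nondecreasing. Hence
$W_j(t+s)\ge W_j(t)-s$ for $s\ge0$. The link transmits at rate $C_j$ while
$W_j>0$.
\item[(F2)] If $W_j>0$ on $(s,t)$, then
$A_j(s,t)=C_j(\varphi_j(t)-\varphi_j(s))$. Otherwise $A_j(s,t)\ge C_jW_j(t)$.
\item[(F3)] The measure $dA_f^k$ is the image of $dA_f^{k-1}$ under
$\varphi_{j_k}$.
\end{itemize}

Following \cite{BLP02}, a non-random function ${\cal S}$ is an {\em effective
service curve} with violation probability $\eps$ for arrivals $A$ and departures
$D$ if, for all $t\ge0$,
\begin{equation}
\label{eq-esc}
Pr\Bigl\{D(t)\ge\inf_{s\in[0,t]}\{A(t-s)+{\cal S}(s)\}\Bigr\}\ge1-\eps\ .
\end{equation}
The impulse function $\delta_d$ is zero up to $d$ and infinite afterwards. For
${\cal S}=\delta_d$, the event in Eqn.~(\ref{eq-esc}) is $D(t)\ge A(t-d)$.

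\subsection{Arrivals}

The sources are random processes with the following properties, where $N\ge1$,
$\tau\ge0$ and $0<\rho<1$.
\begin{itemize}
\item[(A1)] {\em Independence and Stationarity.} The processes
$(A_f(t))_{t\ge0}$ are independent and have stationary increments. We denote
their mean rates by $m_f$.
\item[(A2)] {\em Regulation.} If $f\ni j$, then
$A_f(s,t)\le(C_j/N)(t-s+\tau)$ for all $s\le t$.
\item[(A3)] {\em Utilization.} For every link, $\sum_{f\ni j}m_f\le\rho C_j$.
\end{itemize}
The sources need not be ergodic or identically distributed.

The next lemma is a known consequence of the entropy argument in
\cite{Bramson96}. For completeness, we include a proof in the appendix.

\begin{lemma}
\label{lemma-sublinear}
Suppose that, on a given sample path, $A_f(t)/t\to\hat m_f$ for every flow, and
$\sum_{f\ni j}\hat m_f<C_j$ for every link. Then $\Wmax(t)/t\to0$ as
$t\to\infty$.
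\end{lemma}

\section{Statistical Service Guarantees}
\label{sec-main}

\begin{theorem} {\bf Guarantees for FIFO Networks.}
\label{theorem-main}
For every $H$ and $\rho<1$ there is a constant $\kappa$ with the following
property. Consider a network satisfying (A1)--(A3), let $0<\eps<1$, and assume
that
\begin{equation}
\label{eq-N}
N\ge\kappa\log(2\Gamma/\eps)\ .
\end{equation}
Set $d_0=(\tau/N)\log(2\Gamma/\eps)$ and $d=(2\Gamma)^\kappa d_0$. Then:
\begin{enumerate}
\item {\bf Delay Bound.} For all $t\ge0$, we have
$Pr\{W_j(t)\le d\mbox{ for all }j\}\ge1-\eps$.
\item {\bf Network Service Curve.} For all $t\ge0$, we have
$Pr\{D_f(t)\ge A_f(t-Hd)\mbox{ for all }f\}\ge1-\eps$. In particular,
$\delta_{Hd}$ is an effective network service curve for each flow.
\item {\bf Typical Links.} For all $z\ge1$,
\begin{equation}
\limsup_{T\to\infty}\frac1T\int_0^T\sum_j\frac{C_j}{\Ctot}\,
Pr\{W_j(t)>zd_0\}\,dt\le\eps+\kappa z^{-1/\kappa}\ .
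\end{equation}
\end{enumerate}
\end{theorem}

By the first part, $\delta_d$ is an effective service curve at every link, with
the infimum in Eqn.~(\ref{eq-esc}) restricted to $s\le d$. This is a time scale
bound of the kind sought in \cite{BLP02}. For $\tau=0$, the theorem says that the
probability of finding a backlog anywhere is at most $2\Gamma e^{-N/\kappa}$.

To explain the proof, suppose first that the sources have constant rates.
Consider a small piece of fluid, and let $u_k$ be the slope of $\varphi_{j_k}$
when it reaches its $k$-th link. The inequality between arithmetic and geometric
means gives
\begin{equation}
\label{eq-amgm}
\sum_k\Bigl(\frac1{u_k}-1\Bigr)+\Bigl(\prod_k u_k-1\Bigr)\ge0\ ,
\end{equation}
with equality only if all slopes are one. When averaged over the traffic, the
terms on the left contribute nothing positive, since neither a link nor a route
changes the length of a long time interval by much. So fluid is not compressed,
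and no link can stay busy. This is a variant of Bramson's entropy argument which
remains valid when its terms are truncated.

For random sources, we apply Eqn.~(\ref{eq-amgm}) to rounded delays, and then
replace mean rates by actual arrivals. The delays depend on the arrivals in an
unknown way. However, on one time scale and in one window, the rounded delay of a
link follows one of a bounded number of patterns. A union bound over the patterns
therefore removes the dependence. Counting only links with noticeable delay, as
is done for sparse vectors in compressed sensing \cite{BDDW08}, leads to the
logarithm in Eqn.~(\ref{eq-N}). Stationarity makes the resulting estimates
summable over infinitely many time scales.

\section{A Deterministic Bound}
\label{sec-det}

In this section we fix a sample path. Here and in Section~\ref{sec-prob}, we
redefine $A_f^k(t)=m_ft$ for $t<0$. This leaves all delays unchanged and
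preserves Eqn.~(\ref{eq-fifo}).

Choose $\gamma\in(0,1)$ with $\rho'=\rho(1+\gamma)^{H+1}<1$, and set
\[
K=4H+1,\quad
\beta=\frac{\gamma-\log(1+\gamma)}{H},\quad
\eta=\frac{\beta(1-\rho')}{4(H+4)},\quad
M=1+\frac{6K^{H+1}}{\eta},\quad E=3M+2\ .
\]
Then choose an integer $\Lambda$, a number $\lambda>1$, and an integer
$B\ge H+2$ such that
\begin{equation}
\label{eq-constants}
\Lambda\ge12EK^{H+1}/\eta\ ,\qquad 2(\lambda^{H+1}-1)\le\eta\ ,\qquad
3K^{H+1}\lambda^{-B}\le\eta\ .
\end{equation}
The letter $c$ denotes large constants that depend only on $H$ and $\rho$ and may
change from line to line. We write $|Y|$ for the Lebesgue measure of a set $Y$
of times.

\subsection{A Link on a Given Time Scale}

The {\em scales} are the numbers $\ell_i=\Lambda^i$, $i\in\mathbb Z$. An
{\em $i$-point} is a multiple of $\ell_i$. An {\em $i$-cell} is an interval
$[a,a+\ell_i)$, where $a$ is an $i$-point. At an $i$-point, let $w_{j,i}$ be
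$(W_j-\ell_i)^+$, rounded down to a multiple of $\ell_{i-1}$. Thus, at
$i$-points,
\begin{equation}
\label{eq-round}
w_{j,i}\le W_j\le w_{j,i}+\ell_i+\ell_{i-1}\ ,\qquad
W_j\ge w_{j,i}+\ell_i\ \mbox{ if }w_{j,i}>0\ .
\end{equation}
Extend $w_{j,i}$ by linear interpolation, and define
\begin{equation}
\varphi_{j,i}(t)=t+w_{j,i}(t)\ ,\qquad u_{j,i}=\varphi_{j,i}'\ ,\qquad
r_{j,i}=\min\{1/u_{j,i},K\}\ .
\end{equation}
Derivatives are taken from the right. By (F1), $u_{j,i}\ge0$.

Let $Z_{j,i}$ be the union of the $i$-cells at whose left endpoint
$W_j\ge\ell_i$. The following statements are immediate from (F1) and
Eqn.~(\ref{eq-round}).
\begin{itemize}
\item[(Z1)] Link $j$ transmits at rate $C_j$ throughout $Z_{j,i}$.
\item[(Z2)] If $w_{j,i}(a)>0$ at an $i$-point $a$, then
$[a,a+w_{j,i}(a)]\subset Z_{j,i}$. In particular, $w_{j,i}$ decreases only on
$Z_{j,i}$, and a cell with $u_{j,i}\ne1$ belongs to $Z_{j,i}$ or directly
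precedes a cell that does.
\item[(Z3)] If $W_j\ge2\ell_i$ somewhere in an $i$-cell, then the next $i$-cell
belongs to $Z_{j,i}$.
\end{itemize}

\begin{lemma}
\label{lemma-cell}
Let $Q$ be an $i$-cell, let $\Delta$ be the increment of $w_{j,i}$ over $Q$, and
let $r$ be the value of $r_{j,i}$ on $Q$. Then
\begin{equation}
\label{eq-cell}
(r-1)A_j(Q)\le-C_j\Delta+KC_j\ell_{i-1}\one\{\Delta\ne0\}\ .
\end{equation}
The left side is at most $2C_j\ell_i$ if $Q\subset Z_{j,i}$, and at most zero
otherwise.
\end{lemma}

\pf Write $u=1+\Delta/\ell_i$. If $\Delta=0$, then $r=1$. If $\Delta<0$, the link
is busy on $Q$, and (F2) and Eqn.~(\ref{eq-round}) give
$A_j(Q)\le C_j(u\ell_i+\ell_{i-1})$. We multiply this by $r-1\in[0,K]$ and use
$ru\le1$. If $\Delta>0$, both cases of (F2) give
$A_j(Q)\ge C_j(u\ell_i-\ell_{i-1})$. We multiply this by $r-1=1/u-1\in(-1,0)$.
The last claim follows from $\Delta\ge-\ell_i$, $K\le\Lambda$, and (Z2). \done

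\subsection{Following a Flow}

Fix a flow $f$ and an index $i$. For traffic generated at time $s$, define the
{\em true trajectory} $(t_k)$ and the {\em rounded trajectory} $(s_k)$ by
\begin{equation}
t_0=s_0=s\ ,\qquad t_k=\varphi_{j_k}(t_{k-1})\ ,\qquad
s_k=\varphi_{j_k,i+k}(s_{k-1})\ .
\end{equation}
The scale grows along the route, so that earlier rounding errors are small at
each new link. We put $u_k=u_{j_k,i+k}(s_{k-1})$, $r_k=r_{j_k,i+k}(s_{k-1})$, and
$\pi=\prod_{k=1}^{H_f}u_k=ds_{H_f}/ds$.

An $(i+k)$-cell of link $j$ is {\em steep} if $u_{j,i+k}>M$ there, and {\em deep}
if $W_j\ge2\ell_{i+B}$ at its left endpoint. We go through the hops in order. The
trajectory is {\em lost} at hop $k$ if the $(i+k)$-cell containing $s_{k-1}$, or
one of its two neighbors, is steep or deep for link $j_k$. If it is not lost
there and $u_k<1/K$, it is {\em squeezed}. In either case it is {\em stopped},
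and we examine no further hops. Let ${\cal K}$ be the set of hops that were
examined and at which it was not lost. A trajectory is {\em plain} if it is not
stopped and $u_k\ge1/(1+\gamma)$ for all $k$.

For $k\in{\cal K}$, let $r_k^-$ be the minimum of $r_{j_k,i+k}$ within distance
$E\ell_{i+k-1}$ of $s_{k-1}$. Let $\chi_k=1$ if $s_k$ is within distance
$E\ell_{i+H}$ of $Z_{j_k,i+H+1}$, and $\chi_k=0$ otherwise. Define
\begin{eqnarray}
G_f(s)&=&\sum_{k=1}^{H_f}\Bigl(r_{j_k,i+k}(t_{k-1})-1
 -\beta\,\one\{t_k\in Z_{j_k,i+H+1}\}\Bigr)\ ,\\
g_f(s)&=&\sum_{k\in{\cal K}}\bigl(r_k^--1-\beta\chi_k\bigr)
 -2H\,\one\{\mbox{stopped}\}\ .
\end{eqnarray}

A {\em window of scale $\ell_i$} is an $(i+B)$-cell $V$. Let $V^*$ consist of $V$
and the $5H$ nearest windows of the same scale on each side. The {\em pattern} of
link $j$ is the list of the numbers
$\min\{\lfloor W_j/\ell_i\rfloor,3\Lambda^B\}$ at the $i$-points of $V^*$. There
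are at most $c$ possible patterns. A link is {\em active} for $V$ if its pattern
is not identically zero.

\begin{lemma}
\label{lemma-test}
The function $g_f$ has the following properties.
\begin{enumerate}
\item $g_f\le G_f$.
\item $g_f+\pi-1\ge-\sum_{k\in{\cal K}}(r_k-r_k^-)-K\one\{\mbox{\rm lost}\}
-\beta\,\one\{\mbox{\rm plain}\}\sum_{k\in{\cal K}}\chi_k$.
\item On a window $V$ of scale $\ell_i$, rescaled to a fixed interval, $g_f$ is
determined by the patterns of the links on the route. It is a step function whose
magnitude and total variation are at most $c$. It vanishes if none of these links
is active.
\end{enumerate}
\end{lemma}

\pf {\em 1.} We claim that $|t_k-s_k|\le E\ell_{i+k}$ for $k\in{\cal K}$. By
induction, $|t_{k-1}-s_{k-1}|\le E\ell_{i+k-1}\le\ell_{i+k}$. So both points lie
in the union $[a,b)$ of the three cells examined at hop $k$. By monotonicity and
Eqn.~(\ref{eq-round}), both $t_k$ and $s_k$ lie between $\varphi_{j_k,i+k}(a)$
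and $\varphi_{j_k,i+k}(b)+2\ell_{i+k}$. None of the three cells is steep, which
proves the claim. Hence, for $k\in{\cal K}$, the $k$-th term of $g_f$ is at most
that of $G_f$. Other terms occur in $G_f$ only if the trajectory is stopped, and
each is at least $-2$.

{\em 2.} The first term on the right allows us to replace $r_k^-$ by $r_k$ in
$g_f$. After this replacement, the left side is at least $-4H-1=-K$ for a lost
trajectory. For a squeezed trajectory, one of the $r_k$ equals $K$, and the left
side is at least $K-4H-1=0$. Otherwise $r_k=1/u_k$ for all $k$, and
$\pi-1\ge\log\pi$ gives
\begin{equation}
\sum_k(r_k-1)+\pi-1\ge\sum_k(r_k-1-\log r_k)\ge0\ .
\end{equation}
If the trajectory is not plain, one summand on the right is at least
$\gamma-\log(1+\gamma)=\beta H$, which covers the terms $\beta\chi_k$.

{\em 3.} The pattern shows whether a cell is deep. If it is not, then either
$W_j<3\ell_{i+B}$ at both endpoints, and the pattern determines $w_{j,i+k}$ on
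the cell, or the cell is steep. The pattern also determines $Z_{j,i+H+1}$ in
$V^*$. Each hop in ${\cal K}$ advances the rounded trajectory by at most
$3\ell_{i+B}$, so all cells used to define $g_f$ lie in the interior of $V^*$.
The rounded maps are piecewise linear, so $g_f$ is a step function. The number of
possible functions is finite and depends only on $H$ and $\rho$, which gives the
bounds. If all patterns vanish, the trajectory is not stopped, $r_k^-=1$, and
$\chi_k=0$. \done

We call a window $V$ of scale $\ell_i$ {\em balanced} if
\begin{equation}
\label{eq-balanced}
\sum_f\int_V g_f(s)\,\bigl(m_f\,ds-dA_f(s)\bigr)
\le\frac{\eta\,\ell_i}{10H+1}\sum_{j\ {\rm active}}C_j\ .
\end{equation}
It is important that the right side counts only active links.

\subsection{Large Delays are Rare}

\begin{lemma}
\label{lemma-decay}
There are constants $c_0\ge H$ and $\alpha>0$, depending only on $H$ and $\rho$,
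such that the following holds. Let $0<\ell\le x$ and $L=c_0x/\ell$. Suppose that
$\Wmax\le x$ on $[t-Lx,t+Lx]$, and that every window in this interval with a
scale in $[\ell,x]$ is balanced. Then, for all $z>0$,
\begin{equation}
\label{eq-decay}
\sum_jC_j\,\bigl|\{s\in[t,t+x]:W_j(s)>z\}\bigr|\le c_0\,\Ctot\,x\,(\ell/z)^\alpha\ .
\end{equation}
\end{lemma}

\pf Set $\alpha=\log\lambda/\log\Lambda$. For large $c_0$, the claim is trivial
unless $2\Lambda\ell\le z<x$, which we assume. Let $\ell_{i_0}$ and $\ell_{i_1}$
be the smallest and largest scales in $[\ell,x]$. Let $a$ be the last
$(i_1+B)$-point not after $t$, and set
\[
y=10H\ell_{i_1+B}\le cx\ ,\qquad I_m=[a-my,a+my)\ ,\qquad q=\lceil x/\ell\rceil\ .
\]
For large $c_0$, the interval $I_{3q+2}$ lies in $[t-Lx,t+Lx]$. We measure the
congestion in a set $Y$ by
\begin{equation}
U_i(Y)=\sum_jC_j|Z_{j,i}\cap Y|\ ,\qquad
F(Y)=\sum_{i=i_0}^{i_1}\lambda^{i-i_0}U_i(Y)\ .
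\end{equation}
Fix $3\le m\le3q$. Write $\partial=I_{m+1}\setminus I_{m-2}$ and
$U_i=U_i(I_{m+1})$. For $i_1<i\le i_1+B$, we have $U_i=0$, and $r_{j,i}=1$ on
$I_{m+1}$. True and rounded trajectories that start in $I_m$ advance by at most
$Hx$. By monotonicity, all traffic that reaches or leaves a link during $I_{m-1}$
was generated during $I_m$.

\step{Step 1: The actual traffic.} Define
\begin{equation}
X_{k,i}=\sum_{f:H_f\ge k}\int_{I_m}\bigl(r_{j_k,i}(t_{k-1})-1\bigr)\,dA_f(s)\ .
\end{equation}
We use (F3) to regroup these integrals by links and cells.
Lemma~\ref{lemma-cell} then gives
\begin{equation}
\label{eq-X}
\sum_{k=1}^H X_{k,i}^+\le2U_i\ ,\qquad
\sum_{k=1}^H X_{k,i}\le\eta U_i+3U_i(\partial)\ .
\end{equation}
For the second inequality, note that cells outside $I_{m-1}$ contribute at most
$2U_i(\partial)$. Cells inside $I_{m-1}$ appear with all of their traffic, so
Eqn.~(\ref{eq-cell}) applies. By (Z2), its last terms add up to at most
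$(2K/\Lambda)U_i\le\eta U_i$. The terms $-\Delta$ telescope to at most the value
of $w_{j,i}$ at the left end of $I_{m-1}$, which is at most
$|Z_{j,i}\cap\partial|$, again by (Z2).

Now let $i_0\le i\le i_1$, and form $G_f$ and $g_f$ with this index. By
Lemma~\ref{lemma-test} and (Z1),
\begin{equation}
\label{eq-actual}
\sum_f\int_{I_m}g_f\,dA_f\le\sum_f\int_{I_m}G_f\,dA_f
\le\sum_{k=1}^HX_{k,i+k}-\beta U_{i+H+1}+U_{i+H+1}(\partial)\ .
\end{equation}

\step{Step 2: The mean traffic.} We integrate the second part of
Lemma~\ref{lemma-test} over $I_m$ against $m_f\,ds$ and sum over $f$, using (A3).
The map $s\mapsto s_{k-1}$ is nondecreasing. It has slope at least $K^{-H}$ where
the trajectory is not stopped before hop $k$. So the set of such $s$ with
$s_{k-1}\in Y$ has measure at most $K^H|Y|$. In the same way, the set of plain
$s$ with $s_k\in Y$ has measure at most $(1+\gamma)^H|Y|$. There are five
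contributions.

\begin{enumerate}
\item[(a)] The difference $r_k-r_k^-$ is at most $K$. It vanishes unless
$s_{k-1}$ is within $E\ell_{i+k-1}$ of an endpoint of a cell with slope different
from one. By (Z2), there are at most three such endpoints for each cell of
$Z_{j_k,i+k}$. The contribution is at most
$(6EK^{H+1}/\Lambda)\sum_kU_{i+k}\le\frac\eta2\sum_kU_{i+k}$.

\item[(b)] The total increase of $w_{j,i+k}$ over a run of cells is at most its
total decrease plus its final value. For the cells that can be examined, this is
at most $|Z_{j,i+k}\cap I_{m+1}|$ by (Z2). The steep cells among them therefore
have total length at most $|Z_{j,i+k}\cap I_{m+1}|/(M-1)$. Trajectories lost at
or next to steep cells contribute at most
$\frac{3K^{H+1}}{M-1}\sum_kU_{i+k}=\frac\eta2\sum_kU_{i+k}$.

\item[(c)] By (Z3), a deep cell lies in an $(i+B)$-cell that directly precedes a
cell of $Z_{j,i+B}$. Trajectories lost at or next to deep cells contribute at
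most $3K^{H+1}U_{i+B}$.

\item[(d)] Enlarging an $(i+H+1)$-cell by $E\ell_{i+H}$ on each side multiplies
its length by $1+2E/\Lambda\le1+\gamma$. Plain trajectories contribute at most
$\beta\rho'U_{i+H+1}$.

\item[(e)] The integral of $\pi-1$ is at most the value of
$s_{H_f}-s=\sum_kw_{j_k,i+k}(s_{k-1})$ at the right end of $I_m$. By (Z2), this
contributes at most $\sum_kU_{i+k}(\partial)$.
\end{enumerate}
Together, these give
\begin{equation}
\label{eq-mean}
\sum_fm_f\int_{I_m}g_f\,ds\ge-\beta\rho'U_{i+H+1}-3K^{H+1}U_{i+B}
-\sum_{k=1}^H\bigl(\eta U_{i+k}+U_{i+k}(\partial)\bigr)\ .
\end{equation}

\step{Step 3: Summation over scales.} The interval $I_m$ is a union of balanced
windows of scale $\ell_i$. If $j$ is active for $V$, then $V^*$ contains a cell
of $Z_{j,i}$. Each cell lies in at most $10H+1$ of the sets $V^*$, and all of
these lie in $I_{m+1}$. Hence the left side of Eqn.~(\ref{eq-mean}) exceeds that
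of Eqn.~(\ref{eq-actual}) by at most $\eta U_i$. It follows that
\begin{equation}
\label{eq-single}
\beta(1-\rho')U_{i+H+1}\le\sum_{k=1}^HX_{k,i+k}+\eta\sum_{k=0}^HU_{i+k}
+3K^{H+1}U_{i+B}+\sum_{k=1}^{H+1}U_{i+k}(\partial)\ .
\end{equation}
We multiply by $\lambda^{i-i_0}$, sum over $i_0\le i\le i_1$, and group the terms
$X$ by their second index. For $i\ge i_0+H$, the terms $X_{k,i}$ add up to
$\lambda^{i-i_0-H}$ times
\begin{equation}
\sum_k\lambda^{H-k}X_{k,i}\le\sum_kX_{k,i}+(\lambda^H-1)\sum_kX_{k,i}^+
\le2\eta U_i+3U_i(\partial)\ .
\end{equation}
Here we have used Eqs.~(\ref{eq-X}) and (\ref{eq-constants}). The terms with
$i<i_0+H$ contribute at most $c\,\Ctot|I_{m+1}|$, and so do the $H+1$ smallest
scales, which are missing on the left. Since $\lambda^{-H-1}\ge1/2$ and
$3K^{H+1}\lambda^{-B}\le\eta$, we obtain
\begin{equation}
\tfrac12\beta(1-\rho')F(I_{m+1})\le(H+4)\eta F(I_{m+1})+(H+4)F(\partial)
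+c\,\Ctot|I_{m+1}|\ .
\end{equation}
By the choice of $\eta$, the first term on the right is half of the left side.
Substituting $F(\partial)=F(I_{m+1})-F(I_{m-2})$, as in Widman's hole-filling
argument \cite{Widman71}, yields
\begin{equation}
\label{eq-hole}
F(I_{m-2})\le\vartheta F(I_{m+1})+\Ctot|I_{m+1}|\ ,
\end{equation}
where $\vartheta\in(0,1)$ depends only on $H$ and $\rho$.

\step{Step 4: Conclusion.} We iterate Eqn.~(\ref{eq-hole}) for $m=3,6,\dots,3q$.
Since $\lambda^{i_1-i_0}\le q$, we have $F(I_{3q+1})\le cq^2\Ctot y$. Therefore
\begin{equation}
F(I_1)\le c\,(q^2\vartheta^q+1)\,\Ctot\,y\le c\,\Ctot\,x\ .
\end{equation}
Let $i$ be the largest index with $2\ell_i\le z$, so that $i_0\le i\le i_1$. By
(Z3), the left side of Eqn.~(\ref{eq-decay}) is at most
$U_i(I_1)\le\lambda^{i_0-i}F(I_1)\le(2\Lambda^2\ell/z)^\alpha F(I_1)$. \done

\section{The Probabilistic Estimate}
\label{sec-prob}

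\subsection{Balanced Windows on All Time Scales}

Without a mixing condition, our bound on the probability that a window is
unbalanced does not improve with its scale. A plain union bound over the scales
would diverge. We therefore split each source into a local average and a
fluctuation. The averages are controlled by the maximal ergodic inequality. The
fluctuations have summable variances, by a square function estimate of the kind
used in ergodic theory \cite{JOR96}.

\begin{lemma}
\label{lemma-prob}
Let $\tau>0$, $1\le n\le N$, $R\ge1$ and $t\ge0$. Outside an event of probability
at most $cR^3J^2e^{-n/c}$, the following holds simultaneously for all scales
$\ell_i\ge n\tau/N$: every window of scale $\ell_i$ contained in
$[t-R\ell_i,t+R\ell_i]$ is balanced.
\end{lemma}

\pf We may assume that $n\ge c\log(2J)$, since otherwise the bound can be made
larger than one. Let $\ell_*$ be the smallest scale under consideration. A window
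lies entirely in negative or in nonnegative time. In the first case, the left
side of Eqn.~(\ref{eq-balanced}) vanishes, so we consider only the second.

\step{Step 1: Reduction to fixed patterns.} For a power of two $C$, let the
{\em class} $C$ consist of the flows for which the smallest capacity on the route
lies in $[C,2C)$. At most $J$ classes are nonempty. A {\em configuration} for
class $C$ is a set $S$ of links of capacity at least $C$, together with a nonzero
pattern for each of them. We assign the zero pattern to all other links, and
consider only patterns that can arise from delays satisfying (F1). By
Lemma~\ref{lemma-test}, a configuration defines non-random functions $g_f$ on
every window, for all flows of the class. They vanish unless the route meets $S$.
Let $\mu$ be the total mean rate of the flows in the class that meet $S$, and set
\begin{equation}
b=\frac{\eta}{3(10H+1)}\,(\mu+C\,\#S)\ .
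\end{equation}
It suffices to show that, for all classes, configurations with $S\neq\emptyset$,
and windows in question,
\begin{equation}
\label{eq-config}
\frac1{\ell_i}\sum_{f\ {\rm in\ class}\ C}\int_Vg_f\,(m_f\,ds-dA_f)\le b\ .
\end{equation}
Indeed, take for each class the configuration that actually occurs. The numbers
$\mu$ add up to at most $\sum_{j\ {\rm active}}C_j$, and the numbers $C\,\#S$ add
up to at most twice this sum. This gives Eqn.~(\ref{eq-balanced}).

Fix a class and a configuration. Put $Y_{f,i}=A_f(t,t+\ell_i)/\ell_i$ and
$\bar g_f=\ell_i^{-1}\int_Vg_f\,ds$. The number $\bar g_f$ depends neither on the
window nor on the scale. The left side of Eqn.~(\ref{eq-config}) equals
$\zeta_i+\xi_V$, where
\begin{equation}
\zeta_i=\sum_f\bar g_f\,(m_f-Y_{f,i})\ ,\qquad
\xi_V=\sum_f\Bigl(\bar g_fY_{f,i}-\frac1{\ell_i}\int_Vg_f\,dA_f\Bigr)\ .
\end{equation}
Each is a sum of independent centered random variables. By (A2), both $Y_{f,i}$
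and $A_f(V)/\ell_i$ lie in $[0,cC/n]$, and their means are at most $cm_f$. So
each summand has magnitude at most $cC/n$, and each sum has variance at most
$c\mu C/n$. Choose $\theta=n/(cC)$ with a sufficiently large constant. Since
$e^x\le1+x+x^2$ for $|x|\le1$, both $X=\zeta_i$ and $X=\xi_V$ satisfy
\begin{equation}
\label{eq-mgf}
{\sf E}\,e^{\theta X}\le e^{\theta^2{\rm Var}X}\ ,\qquad
\theta^2\,{\rm Var}X\le\theta b/4\ .
\end{equation}
Moreover, $\theta b\ge n\,\#S/c$, and we may assume $\theta b\ge4$.

\step{Step 2: Local averages.} Divide $[t,\infty)$ into intervals of length
$\ell_*$. On each of them, form the sum that defines $\zeta_i$ at the smallest
scale. This gives a stationary sequence $\zeta^{(1)},\zeta^{(2)},\dots$, and
$\zeta_i$ is the average of its first $\ell_i/\ell_*$ terms. The maximal ergodic
inequality \cite{Krengel85} states that the supremum of the initial averages of a
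nonnegative stationary sequence exceeds $a$ with probability at most its mean
divided by $a$. We apply it to the sequence $e^{\theta\zeta^{(k)}}$. With
Jensen's inequality and Eqn.~(\ref{eq-mgf}), this gives
\begin{equation}
\label{eq-avg}
Pr\{\sup_i\zeta_i>b/2\}\le e^{-\theta b/4}\ .
\end{equation}

\step{Step 3: Fluctuations.} We apply Markov's inequality to the nonnegative
random variable $e^{\theta\xi_V}-1-\theta\xi_V$. By Eqn.~(\ref{eq-mgf}),
\begin{equation}
\label{eq-fluct}
Pr\{\xi_V>b/2\}\le
\frac{e^{\theta^2{\rm Var}\,\xi_V}-1}{e^{\theta b/2}-1-\theta b/2}
\le2\theta^2\,({\rm Var}\,\xi_V)\,e^{-\theta b/4}\ .
\end{equation}
It remains to sum the variances. A square integrable, mean square continuous
process with stationary increments has a spectral measure \cite{Doob53}. That is,
there is a measure $\nu_f$ such that
${\rm Var}\int h\,dA_f=\int|\hat h(\omega)|^2\nu_f(d\omega)$ for every step
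function $h$ with compact support in $[0,\infty)$.

The summand of flow $f$ in $\xi_V$ has this form, with
$h=(\bar g_f\one_{[t,t+\ell_i)}-g_f\one_V)/\ell_i$. This function has integral
zero, $L^1$ norm at most $c$, total variation at most $c/\ell_i$, and support
within distance $R\ell_i$ of $t$. Hence
$|\hat h(\omega)|\le cR\min\{\ell_i|\omega|,(\ell_i|\omega|)^{-1}\}$. There are
at most $2R$ windows for each scale. Summing $|\hat h|^2$ over windows and scales
therefore gives at most $cR^3\min\{1,(\ell_*\omega)^{-2}\}$. On the other hand,
the average of $|e^{\mathrm i\omega s}-1|^2/\omega^2$ over $s\in[0,\ell_*]$ is at
least $\min\{\ell_*^2,\omega^{-2}\}/c$. It follows that
\begin{equation}
\int\min\{1,(\ell_*\omega)^{-2}\}\,\nu_f(d\omega)
\le\frac{c}{\ell_*^3}\int_0^{\ell_*}{\rm Var}A_f(s)\,ds
\le\frac{c}{\ell_*^2}\,{\sf E}A_f(\ell_*)^2\le\frac{c\,m_fC}{n}\ .
\end{equation}
Thus $\sum_V\theta^2\,{\rm Var}\,\xi_V\le cR^3\theta b$, where the sum extends
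over all windows and scales in question.

\step{Step 4: Conclusion.} By Eqs.~(\ref{eq-avg}) and (\ref{eq-fluct}), a fixed
configuration violates Eqn.~(\ref{eq-config}) in some window with probability at
most $cR^3\theta b\,e^{-\theta b/4}\le cR^3e^{-n\,\#S/c}$. Each class has at most
$(cJ)^k$ configurations with $\#S=k$. The total probability is at most
\begin{equation}
J\cdot cR^3\sum_{k\ge1}\bigl(cJe^{-n/c}\bigr)^k\le cR^3J^2e^{-n/c}\ .
\end{equation}
\done

\subsection{Proof of Theorem~\ref{theorem-main}}

Assume first that $\tau>0$. With the constants of Lemma~\ref{lemma-decay}, set
\[
P=4(8c_0\Gamma)^{1/\alpha},\quad L=c_0P,\quad R=3LP,\quad
n=\kappa_0\log(2\Gamma/\eps),\quad d_1=Pn\tau/N\ ,
\]
where $\kappa_0$ is chosen below. Note that $P$ and $R$ are at most
$(2\Gamma)^c$. For $\kappa$ large in terms of $\kappa_0$, $H$ and $\rho$, we have
$n\le N$ and $d_1\le d$. Fix $t\ge0$.

\step{Step 1: The good event.} By the ergodic theorem, the limits
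$\hat m_f=\lim_{s\to\infty}A_f(s)/s$ exist almost surely. They are independent,
have means $m_f$, and lie in $[0,C_j/N]$ when $f\ni j$. By the Chernoff bound,
the hypothesis of Lemma~\ref{lemma-sublinear} fails with probability at most
$Je^{-N(\rho-1-\log\rho)}$. We choose $\kappa_0$, depending only on $H$ and
$\rho$, so that this and the probability in Lemma~\ref{lemma-prob} add up to at
most $\eps$. We now work outside both exceptional events.

\step{Step 2: A deterministic argument.} We claim that
\begin{equation}
\label{eq-claim}
\Wmax\le d_1\quad\mbox{on }[t-Ld_1,t+Ld_1]\ .
\end{equation}
We use a doubling argument, as in \cite{PQS07}. Suppose that the claim fails at
a time $v_0$. Given $v_k$, set $x_k=2\Wmax(v_k)$. If $\Wmax$ exceeds $x_k$ at some
time within distance $Lx_k$ of $v_k$, call this time $v_{k+1}$. Then
$x_{k+1}>2x_k$, and hence $|v_k-v_0|\le Lx_k$ for all $k$. An infinite sequence
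would contradict Lemma~\ref{lemma-sublinear}. So there are $v$ and $x>d_1$ with
\begin{equation}
\Wmax(v)=x/2\ ,\qquad |v-t|\le2Lx\ ,\qquad
\Wmax\le x\ \mbox{ on }[v-Lx,v+Lx]\ .
\end{equation}
Consider a window in this interval with scale $\ell_i\ge x/P$. We have
$\ell_i\ge n\tau/N$, and the window lies within distance $3Lx\le R\ell_i$ of $t$.
It is therefore balanced. We apply Lemma~\ref{lemma-decay} at time $v$, with
$\ell=x/P$ and $z=x/4$. By (F1), some link has a delay above $x/4$ throughout
$[v,v+x/4)$. This yields
\begin{equation}
\frac x4\min_jC_j\le c_0\,\Ctot\,x\,(4/P)^\alpha=\frac x8\min_jC_j\ ,
\end{equation}
a contradiction.

\step{Step 3: Conclusion.} Eqn.~(\ref{eq-claim}) contains the first part of the
theorem. Since $L\ge H$, it also shows that the true trajectory starting at
$t-Hd_1$ ends by time $t$. With Eqn.~(\ref{eq-fifo}), this proves the second
part. For the third part, we apply Lemma~\ref{lemma-decay} at time $t$, with
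$x=d_1$ and $\ell=n\tau/N=\kappa_0d_0$, and take expectations. We obtain
\begin{equation}
\frac1{d_1}\int_t^{t+d_1}\sum_j\frac{C_j}{\Ctot}\,Pr\{W_j(s)>zd_0\}\,ds
\le\eps+c_0(\kappa_0/z)^\alpha
\end{equation}
for every $t\ge0$, which implies the claim for large $\kappa$.

If (A2) holds with $\tau=0$, it holds with every $\tau>0$. Letting $\tau\to0$ in
the first part gives $Pr\{\Wmax(t)=0\}\ge1-\eps$, which implies all three parts.
\done

\section{Limits of the Guarantees}
\label{sec-limits}

We next compare Theorem~\ref{theorem-main} with examples. The first two are
elementary. The third amplifies a burst from stage to stage, in the spirit of
the deterministic constructions in \cite{CL00,BBCCL02}.

\begin{theorem} {\bf Lower Bounds.}
\label{theorem-lower}
Let $N\ge1$ be an integer. There are networks satisfying (A1)--(A3) with the
following properties, for all sufficiently large $t$.
\begin{enumerate}
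\item {\bf Degree of Multiplexing.} For any $\rho$ and $J$, a network with $H=1$,
$\tau=0$ and $\Gamma=J$ such that, for each fixed $d$,
$Pr\{\Wmax(t)>d\}\ge1-\exp\bigl(-J(\rho/2)^{2N}\bigr)$.
\item {\bf Delay at One Link.} For any $\rho$, $\tau>0$ and integer $k\ge1$, a
single link with $Pr\{W_1(t)\ge k\tau/N\}\ge(\rho/4)^{2k}$.
\item {\bf Dependence on the Size.} For any $\tau>0$ and integer
$k\ge\max\{1,\log_2N\}$, a feed-forward network with $H=21$, $\rho=7/8$ and
$\Gamma\le10^{9k}$ in which one link has $Pr\{W_j(t)\ge2^{k-3}\tau/N\}\ge1/5$.
\end{enumerate}
\end{theorem}

By the first part, a finite network-wide delay bound with $\eps\le1/2$ requires
$N\ge\log(\Gamma/2\eps)/(2\log(2/\rho))$. The second part shows that a single
link already has delays of the order of $d_0$. By the third part, a power of
$\Gamma$ is needed in $d$ in general, even for a guarantee at one given link.

\medskip
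\pf {\em 1.} Take $J$ isolated links of capacity one, each with $2N$ flows. A flow
transmits forever at rate $1/N$ with probability $\rho/2$, and is silent
otherwise. If all flows at some link transmit, its delay grows without bound.

{\em 2.} From now on we use $\tau/N$ as the unit of time. Take $n$ periodic flows
with period $n/\rho$ and independent uniform phases. Once per period, each emits
one time unit of work within time $1/n$. Then (A2) holds for $n\ge N$. As
$n\to\infty$, the number of bursts completed within $[t-k,t]$ becomes Poisson
with mean $\rho k$. The limiting probability of $2k$ bursts is at least
$e^{-k}(\rho/2)^{2k}>(\rho/4)^{2k}$. In that event $W_1(t)\ge k$.

{\em 3.} Let $a=10^{-6}$. A {\em stream} is a group of equal constant-rate flows
on a common path, small enough to satisfy (A2), whose number is a multiple of
$20$. It {\em carries a pulse} $(g,e)$, where $e\le2g$, if two conditions hold.
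Traffic generated outside $[0,e]$ is not delayed on the path, and the traffic
generated in some interval of length $g$ leaves the path during $[e-g/100,e]$.

The first stream has load $a$ on a single link. A further flow brings one time
unit of work to this link during $[0,a]$. The stream then carries a pulse with
$g=1-a$ and $e=1/(1-a)$.

Given a stream with a pulse $(g,e)$, split it evenly among $20$ new links, where
it has load $3/4$ and then exits. On its own, it would produce at each of them a
delay $w$ at time $e$, with $0.74g\le w\le3e/4$. The delay would then fall
linearly to zero at time $e+g'$, where $g'=4w\ge2.96g$. Let a new stream of load
$a$ traverse the $20$ links in series. During $[0,5e]$, it adds at most $5ae$ to
the delay at any of them. After time $e+g'$, each link therefore empties within
time $40ae$ once its predecessors in the series are empty. So all of them are
empty from time $e'=e+g'+800ae\le5e$ on. Traffic of the new stream generated in
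$[e,e+g']$ leaves no earlier than $e+g'-(3/4)^{20}g'$. Since $(3/4)^{20}<0.004$,
the new stream carries a pulse $(g',e')$.

We repeat this $k$ times. Routes have at most $21$ links, and capacities fall by
a factor $15/a$ at each stage, so $\Gamma\le(1+20k)(15/a)^k\le10^{9k}$. The final
value of $g'$ is at least $2^k$, and the network is empty from time $T=2g'$ on.
A link of the last stage has a delay of at least $g'/8$ for a time $T/4$.
Finally, we repeat the initial burst with period $T$ and a uniform phase. This
source satisfies (A2), because $T\ge N$. Excluding the event that time zero falls
within a burst, we obtain the stated delay with probability at least
$1/4-a\ge1/5$. \done

\section{Conclusions}
\label{sec-concl}

We have shown that fluid FIFO networks of any topology offer time-independent
statistical service guarantees to independent, stationary, regulated flows, at
any average utilization below one. For given route length and utilization, it
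suffices that each flow is smaller than the links it uses by a factor of order
$\log(2\Gamma/\eps)$ (Theorem~\ref{theorem-main}). In this setting, a time scale
bound at interior nodes follows from properties of the sources.
Theorem~\ref{theorem-lower} shows that the order of this condition is optimal for
a network-wide guarantee, and that the delay bound must in general contain a
power of the network size.

Several questions remain. We have not determined the best exponent of $\Gamma$,
and our constants are too large for use in admission control. We have not settled
whether the term $\log\Gamma$ in Eqn.~(\ref{eq-N}) is needed for a guarantee to
one given flow. The counting argument in Lemma~\ref{lemma-prob} uses that traffic
crosses its route within a few windows, and does not cover large propagation
delays.

\appendix
\begin{center}
{\LARGE\bf APPENDIX}
\end{center}

\section{Proof of Lemma~\ref{lemma-sublinear}}

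Let $T_n\to\infty$, and consider the functions $A_f^k(T_nt)/T_n$ for $t\ge0$. For
$k=0$, they converge locally uniformly to $\hat m_ft$. For $k\ge1$, they are
uniformly Lipschitz. Along a subsequence, all of them converge locally uniformly,
and so do the rescaled delays. The limit satisfies
Eqs.~(\ref{eq-W})--(\ref{eq-fifo}). It suffices to show that it has $W_j(1)=0$
for all $j$. We discard flows with $\hat m_f=0$, and links that are then unused.

In the limit, let $a_f^k$ and $a_j$ be the derivatives of $A_f^k$ and $A_j$, and
set
\begin{equation}
{\cal E}_f^k(t)=\int_0^ta_f^k\log(a_f^k/\hat m_f)\,ds\ .
\end{equation}
Let $j=j_k$. By Eqn.~(\ref{eq-fifo}),
$a_f^{k-1}=(a_f^k\circ\varphi_j)\,\varphi_j'$ almost everywhere, with the right
side read as zero where $\varphi_j'=0$. A change of variables gives
\begin{equation}
{\cal E}_f^k(\varphi_j(1))={\cal E}_f^{k-1}(1)-\int_0^1a_f^{k-1}\log\varphi_j'\,ds\ .
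\end{equation}
Almost everywhere, either $a_j=C_j\varphi_j'$ or $\varphi_j'=1$. Since
$x\log x\ge x-1$, the integrals on the right add up, over the flows at link $j$,
to $C_j\int_0^1\varphi_j'\log\varphi_j'\,ds\ge C_jW_j(1)$.

During $[1,\varphi_j(1)]$, the departure rates of these flows add up to $C_j$. By
the log-sum inequality, the integrands of the ${\cal E}_f^k$ add up to at least
$C_j\sigma_j$ there, where $\sigma_j=\log(C_j/\sum_{f\ni j}\hat m_f)>0$. With $k$
denoting the position of $j$ on the route of $f$, we conclude that
\begin{equation}
\sum_{f\ni j}\bigl({\cal E}_f^k(1)-{\cal E}_f^{k-1}(1)\bigr)
\le-(1+\sigma_j)\,C_jW_j(1)\ .
\end{equation}
We sum over $j$. Since ${\cal E}_f^0=0$, the left side telescopes to
\begin{equation}
\sum_f{\cal E}_f^{H_f}(1)\ge\sum_f\bigl(D_f(1)-\hat m_f\bigr)=-\sum_jC_jW_j(1)\ ,
\end{equation}
where we have used $x\log x\ge x-1$ once more. Hence
$\sum_j\sigma_jC_jW_j(1)\le0$, which proves the lemma. \hfill$\Box$

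\end{document}
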